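\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ev}{\mathsf{e}}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator{\supp}{supp}

\title{What a gradient is worth: Sharp sample complexity for high-dimensional learning with derivative data}
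\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are saved in high-dimensional regression when each function value comes with its gradient, or with all derivatives up to order $q$. We attach to every set of polynomial indices a combinatorial quantity, its \emph{load}, and show that it replaces dimension and sparsity as the measure of sample complexity. Given $t$ Monte Carlo samples, times logarithmic factors, a greedy algorithm competes in the agnostic setting with the best approximation on any unknown index set of weighted load $t$. For every index set of bounded degree this is optimal up to logarithms. In particular, best $s$-term approximation by polynomials of degree $\ell$ takes about $s^{1-1/\ell}$ gradient samples. We then solve the minimax problem for the standard class of infinite-dimensional holomorphic functions with $\ell^p$-summable anisotropy, for which function values cannot beat the rate $m^{1/2-1/p}$. With derivative data the optimal error is
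\[
m^{1/2-1/p}\exp\Big(-\big(p^{-1}\sqrt{q(1-p)(2-p)}+o(1)\big)\sqrt{\log m\,\log\log m}\Big).
\]
If at most $k>q$ variables interact at a time, the exponent $1/2-1/p$ itself is multiplied by $k/(k-q)$. One algorithm attains all these rates, with no prior information on the smoothness or on the importance of the variables.
\end{abstract}

\section{Introduction}

In gradient-augmented regression, one learns a function $f^*$ of $d$ variables from training data
\[
\{(\theta_i,f^*(\theta_i),\nabla f^*(\theta_i))\}_{i=1}^m .
\]
Each sample holds $d+1$ numbers. Yet for scalar $f^*$, an adjoint computation delivers it for a small multiple of the price of $f^*(\theta_i)$. One therefore hopes to fit $n$ degrees of freedom with about $n/(d+1)$ samples. This cannot be true in general, since adding dummy variables would drive the count to zero, and it has no meaning when $d=\infty$. In this paper we find the correct count and use it to compute optimal convergence rates.

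\subsection{Motivations}

Derivative data are used in uncertainty quantification \cite{PHD,GNZ,BILT}, in Sobolev training of neural networks \cite{Cz} and in operator learning \cite{DINO,SWZ}. They often reduce the amount of data required. The available guarantees for polynomial regression do not quantify this reduction.

The gap is visible in the CS4ML framework of Adcock, Cardenas and Dexter \cite{CS4ML}. Its first application is gradient-augmented regression in an $n$-dimensional polynomial space. The experiments succeed with $m\approx n\log(n)/(d+1)$ samples, while the theory asks for $m\approx n\log n$, as it would without gradients. A sharper estimate of their generalized Christoffel function cannot close this gap (see Section~\ref{ss:sym}). Likewise, in sparse regression, Adcock and Sui \cite{AS} prove an error bound in a stronger norm from gradient data, but under the same sample complexity as for function values.

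The question is most pressing for parametric PDEs, whose solution maps are holomorphic functions of infinitely many variables \cite{CD}. Adcock, Dexter and Moraga \cite{ADM} proved that $m$ function values cannot give a better rate than $m^{1/2-1/p}$ on these classes. Their lower bound does not apply to gradients, since a single gradient contains infinitely many numbers.

\subsection{Contributions}

For data containing all derivatives up to a fixed order $q\ge1$, we show the following.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item The sample complexity of polynomial regression is governed by the \emph{load} of the index set, a hypergraph analogue of arboricity. For every index set of bounded degree, our upper and lower bounds agree up to logarithmic factors.
\item The index set need not be known and the target need not be a polynomial. Best $s$-term approximation in degree $\ell>q$ takes $s^{1-q/\ell}$ samples up to logarithms, and this exponent is optimal.
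\item On holomorphic classes, derivative data reduce the minimax error by a factor that is larger than every power of $\log m$ and smaller than every power of $m$. We determine this factor, including the constant in its exponent.
\item On holomorphic classes of bounded interaction order, they improve the algebraic rate. We determine the new rate.
\end{enumerate}
The upper bounds use plain Monte Carlo points. The lower bounds hold for all randomized, adaptive algorithms. Appendix~\ref{s:lit} discusses earlier work and the origin of the tools we use.

\section{The framework and main results}

\subsection{Main definitions}

Let $D=[-1,1]^{\N}$ and let $\rho$ be the product of either uniform or Chebyshev probability measures. Let $\V\ne\{0\}$ be a separable complex Hilbert space with norm $\nm{\cdot}$, and write $L^2=L^2_\rho(D;\V)$. Let $\cF$ be the set of finitely supported multi-indices $\nu\in\N_0^{\N}$. The \emph{degree} of $\nu$ is $|\nu|=\sum_j\nu_j$ and its \emph{order} is $\nm{\nu}_0=|\supp\nu|$.

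Let $\psi_n$ be the orthonormal Legendre or Chebyshev polynomials, $\Psi_\nu(\theta)=\prod_j\psi_{\nu_j}(\theta_j)$ and $u_\nu=\nm{\Psi_\nu}_{L^\infty}$. In both cases $|\psi_n|\le\sqrt{2n+1}$. For $f=\sum_\nu f_\nu\Psi_\nu\in L^2$ and $S\subseteq\cF$, set $f_S=\sum_{\nu\in S}f_\nu\Psi_\nu$, and let $\F_S=\{f:f=f_S\}$.

Fix $q\in\N_0$. A \emph{sample} of $f$ at $\theta\in D$ is the array $(\partial^\alpha f(\theta))_{|\alpha|\le q}$. An \emph{algorithm} with $m$ samples chooses each sample point, and finally its output $\hat f\in L^2$, as a measurable function of a random seed and the samples seen so far.

A \emph{channel} is a set $A\subset\N$ with $|A|\le q$, possibly empty. Its sampling operator is
\[
L_Af(\theta)=\prod_{j\in A}\Big(\sqrt{1-\theta_j^2}\;\frac{\partial}{\partial\theta_j}\Big)f(\theta).
\]
One sample determines $L_Af(\theta)$ for every channel. The channels that see $\nu$ form the set $\cA(\nu)=\{A\subseteq\supp\nu:|A|\le q\}$, and we write $\cA(T)=\bigcup_{\nu\in T}\cA(\nu)$.

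Let $\lambda_n=n(n+1)$ in the Legendre case and $\lambda_n=n^2$ in the Chebyshev case. By the Sturm--Liouville equation, the functions $\chi_n(\theta)=\lambda_n^{-1/2}\sqrt{1-\theta^2}\,\psi_n'(\theta)$, $n\ge1$, form an orthonormal basis for the univariate measure. Bernstein's inequality gives $\nm{\chi_n}_{L^\infty}\le\nm{\psi_n}_{L^\infty}$. Hence $L_A\Psi_\nu=0$ for $A\notin\cA(\nu)$, and otherwise
\begin{equation}\label{eq:LA}
L_A\Psi_\nu=\sqrt{\lambda_{\nu,A}}\,\Psi_{\nu,A},\qquad \lambda_{\nu,A}=\prod_{j\in A}\lambda_{\nu_j},\qquad |\Psi_{\nu,A}|\le u_\nu .
\end{equation}
Here $\Psi_{\nu,A}$ is $\Psi_\nu$ with $\chi$ in place of $\psi$ in the variables $j\in A$. For fixed $A$ these functions are orthonormal. We work in the Sobolev space $\X$ with norm
\[
\nm{f}_\X^2=\sum_A\nm{L_Af}_{L^2}^2=\sum_\nu\omega_\nu\nm{f_\nu}^2,\qquad\omega_\nu=\sum_{A\in\cA(\nu)}\lambda_{\nu,A}\ge1 .
\]
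For $q=1$ this is the space used in \cite{AS}. For $f\in\X$, $L_Af$ is defined termwise by \eqref{eq:LA}. Integration by parts shows that this agrees almost everywhere with the pointwise definition when $f$ is smooth with bounded partial derivatives.

Each coefficient can be read from any channel that sees it. Our main definition measures how evenly this work can be shared.

\begin{definition}[Load]
An \emph{assignment} of a finite set $S\subset\cF$ is a map $\pi$ on $S$ with $\pi(\nu)\in\cA(\nu)$. The \emph{load} and \emph{weighted load} of $S$ are
\[
\Delta(S)=\min_\pi\max_A|\pi^{-1}(A)|,\qquad
\Delta_w(S)=\min_\pi\max_A\sum_{\nu\in\pi^{-1}(A)}w_{\nu,A},\qquad\text{where } w_{\nu,A}=\frac{u_\nu^2\,\omega_\nu}{\lambda_{\nu,A}} .
\]
\end{definition}

Both quantities are monotone in $S$ and subadditive under unions. Hall's marriage theorem, applied to several copies of each channel, gives
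\begin{equation}\label{eq:hall}
\Delta(S)=\max_{\emptyset\ne T\subseteq S}\Big\lceil\frac{|T|}{|\cA(T)|}\Big\rceil .
\end{equation}
For $q=0$ the load is $|S|$. For $q=1$, $|\cA(T)|$ is one plus the number of variables that occur in $T$. Thus \eqref{eq:hall} is the naive count $n/(d+1)$, maximized over subsets. Finally, put $v_\nu=\prod_j(1+\nu_j)\le2^{|\nu|}$. Then
\begin{equation}\label{eq:v}
u_\nu\le v_\nu,\qquad\omega_\nu\le v_\nu^2,\qquad1\le w_{\nu,A}\le v_\nu^4 .
\end{equation}
In particular, $\Delta(S)\le\Delta_w(S)\le16^\ell\Delta(S)$ if all indices in $S$ have degree at most $\ell$.

\begin{definition}[Holomorphic classes \cite{CD,ADM}]
Let $\mathcal E_\xi=\{(z+z^{-1})/2:1\le|z|\le\xi\}$ be the Bernstein ellipse. For $b\in[0,\infty)^\N$ let
\[
\cR(b)=\bigcup\Big\{\prod_j\mathcal E_{\xi_j}:\ \xi_j\ge1,\ \sum_jb_j\Big(\frac{\xi_j+\xi_j^{-1}}2-1\Big)\le1\Big\}.
\]
The class $\cH(b)$ consists of the measurable $f:D\to\V$ that have a holomorphic extension to $\cR(b)$ with $\nm{f(z)}\le1$. For $k\in\N\cup\{\infty\}$, $\cH_k(b)$ consists of those $f\in\cH(b)$ with $f_\nu=0$ whenever $\nm\nu_0>k$. For $0<p<1$ we set $\cH_k(p)=\bigcup_{\nm b_p\le1}\cH_k(b)$ and $\cH(p)=\cH_\infty(p)$.
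\end{definition}

For a class $\mathcal K$, let $e_{m,q}(\mathcal K)$ be the infimum of $\sup_{f^*\in\mathcal K}(\E\nm{f^*-\hat f}_{L^2}^2)^{1/2}$ over all algorithms with $m$ samples. The minimax errors for \emph{known} and \emph{unknown anisotropy} are, respectively,
\[
\bar e_{m,q}(p,k)=\sup_{\nm b_p\le1}e_{m,q}(\cH_k(b)),\qquad e_{m,q}(p,k)=e_{m,q}(\cH_k(p)).
\]
Clearly $\bar e_{m,q}(p,k)\le e_{m,q}(p,k)$. Throughout, $r=1/p-1/2$.

\subsection{Summary of main results}

\begin{theorem}[The load determines the sample complexity]\label{t:load}
There is a universal constant $C_0$ such that the following hold.
\begin{itemize}
\item[(i)] Let $\Lambda\subset\cF$ be finite and nonempty, $N=\sum_{\nu\in\Lambda}|\cA(\nu)|$, $t\ge1$ and $0<\delta\le1/2$. Draw
\begin{equation}\label{eq:m}
m\ge C_0\cdot t\cdot\log^2(1/\delta)\cdot\log(N/\delta)
\end{equation}
points independently from $\rho$. For every $f^*\in\X$, with probability at least $1-\delta$, Algorithm~\ref{alg} returns $\hat f$ with
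\begin{equation}\label{eq:oracle}
\nm{f^*-\hat f}_\X^2\le2\min_{S\subseteq\Lambda,\ \Delta_w(S)\le t}\nm{f^*-f^*_S}_\X^2+\delta\nm{f^*}_\X^2 .
\end{equation}
\item[(ii)] Let $S\subset\cF$ be finite and $m<2^{-q-1}\Delta(S)$. For every algorithm with $m$ samples there is an $f^*\in\F_S$ such that $\nm{f^*-\hat f}_\X>\nm{f^*}_\X/50$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

The cardinality of $S$ enters \eqref{eq:m} only through $\log N$, and it may far exceed $m$. For bounded degree the two parts match up to logarithms, although the algorithm in (ii) may know $S$ and choose its points adaptively.

\begin{theorem}[Optimal rates for holomorphic functions]\label{t:holo}
Let $0<p<1$, $q\ge1$ and $c_{p,q}=p^{-1}\sqrt{q(1-p)(2-p)}$.
\begin{itemize}
\item[(i)] As $m\to\infty$, both $\bar e_{m,q}(p,\infty)$ and $e_{m,q}(p,\infty)$ are equal to
\begin{equation}\label{eq:rate}
m^{-r}\exp\Big(-(c_{p,q}+o(1))\sqrt{\log m\,\log\log m}\Big).
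\end{equation}
\item[(ii)] If $q<k<\infty$, there are $c,C>0$ depending on $p,q,k$ only such that, for $m\ge3$,
\[
c\,m^{-rk/(k-q)}\le\bar e_{m,q}(p,k)\le e_{m,q}(p,k)\le C\Big(\frac m{\log^{12q+12}m}\Big)^{-rk/(k-q)} .
\]
If $k\le q$, then $e_{m,q}(p,k)$ decays faster than any power of $m$.
\item[(iii)] All these upper bounds are attained by one algorithm, which depends on $m$ and $q$ only and draws its points independently from $\rho$.
\end{itemize}
\end{theorem}

By comparison, $n$ function values leave an error $\bar e_{n,0}(p,k)\gtrsim n^{-r}$ for every $k$ (Lemma~\ref{l:lower}). To match $m$ gradient samples, one therefore needs at least
\[
m\exp\Big(\Big(2\sqrt{\tfrac{1-p}{2-p}}+o(1)\Big)\sqrt{\log m\,\log\log m}\Big)
\]
function values on the full class, and at least $m^2/\mathrm{polylog}(m)$ when the interactions are pairwise. This comparison grants the function-value method knowledge of $b$. Without that knowledge, both derivatives and randomness are needed for convergence.

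\begin{proposition}\label{p:need}
Let $0<p<1$. (a) We have $\inf_me_{m,0}(p,1)>0$. (b) For each $q$, the worst-case $L^2$-error on $\cH(p)$ of every deterministic algorithm is at least a positive constant that depends on $p$ and $q$ only.
\end{proposition}

The case $q=0$ of part (b) is contained in \cite[Thm.~4.5]{ADM}.

\section{Examples}

\subsection{Sparse polynomial regression}

Let $q=1$ and let $S$ index the products $\theta_i\theta_j$ along the edges of a graph on $d$ vertices. By \eqref{eq:hall}, $\Delta(S)\le1$ for a forest and $\Delta(S)\le3$ for a planar graph. At fixed accuracy, such a function is learned from $O(\log d)$ gradients, even if the graph is unknown and has vertices of high degree. Moreover, sparsity alone already forces a small load.

\begin{corollary}[Fewer samples than terms]\label{c:sparse}
Let $\ell>q\ge1$, $s\in\N$, $0<\delta\le1/2$, and let $\Lambda$ consist of the indices of degree at most $\ell$ in $d$ variables. If
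\[
m\ge C_\ell\cdot s^{1-q/\ell}\cdot\log^2(1/\delta)\cdot\log(d/\delta),
\]
then for every $f^*\in\X$, with probability at least $1-\delta$, Algorithm~\ref{alg} with a suitable $t$ gives
\[
\nm{f^*-\hat f}_\X^2\le2\min_{S\subseteq\Lambda,\ |S|\le s}\nm{f^*-f^*_S}_\X^2+\delta\nm{f^*}_\X^2 .
\]
If $d\ge\ell s^{1/\ell}$ and $\delta\le1/2500$, every algorithm with this guarantee uses at least $c_\ell\,s^{1-q/\ell}$ samples. The constants $c_\ell,C_\ell>0$ depend on $\ell$ only.
\end{corollary}

\subsection{Symmetric index sets and the scaling $n/(d+1)$}\label{ss:sym}

Let $q=1$ and $\V=\mathbb C$. Let $S\subset\N_0^d$ have $n$ elements and be invariant under permutations of the variables, as total degree and hyperbolic cross sets are. Then
\[
n/(d+1)\le\Delta(S)\le\lceil n/d\rceil .
\]
The lower bound is \eqref{eq:hall} with $T=S$. For the upper bound, spread one unit from each nonzero $\nu\in S$ evenly over its variables. By symmetry each variable receives at most $n/d$. A subset $T$ involving $d'$ variables therefore has $|T|\le1+d'n/d$, and \eqref{eq:hall} applies.

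For degree at most a fixed $\ell$, the count $n/(d+1)$ used in the experiments of \cite{CS4ML} is thus necessary and, up to logarithms, sufficient. This remains true for the Gaussian measure used there (Remark~\ref{r:gauss}). The generalized Christoffel function does not detect the saving. Keeping only the channel $A=\emptyset$, we see that its integral satisfies
\[
\int_D\sup_{0\ne f\in\F_S}\frac{\sum_A|L_Af(\theta)|^2}{\nm f_\X^2}\,\mathrm d\rho(\theta)\ge\sum_{\nu\in S}\frac1{\omega_\nu}\ge4^{-\ell}n .
\]

\subsection{A parametric diffusion equation}

The rate \eqref{eq:rate} is also the limit for a simple PDE, among methods that build their approximation from solution snapshots and their derivatives. Let $\varepsilon_j$ be the Rademacher functions on $(0,1)$ and consider
\begin{equation}\label{eq:pde}
-(aU')'=0,\quad U(0)=0,\quad(aU')(1)=1,\qquad a=3+d^{-1/p}\sum_{j=1}^d\theta_j\varepsilon_j .
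\end{equation}
We take $\V=\{V\in H^1(0,1):V(0)=0\}$ with norm $\nm{V'}_{L^2(0,1)}$.

\begin{proposition}\label{p:pde}
Let $0<p<1$ and $q\ge1$. The solution map $\theta\mapsto U(\theta)$ of \eqref{eq:pde} lies in $\cH(p)$. For a suitable $d=d(m)$, every approximation with values in the span of the entries of $m$ samples of $U$ has $L^2$-error at least \eqref{eq:rate}.
\end{proposition}

This lower bound holds even for methods that know the equation. The algorithm in Theorem~\ref{t:holo} has values in this span and attains the bound as a black-box method.

\section{Theoretical analysis}

This section states the algorithm and the lemmas behind the main results. All proofs are in Appendix~\ref{s:proofs}.

\subsection{The algorithm}

In each round, every channel estimates the coefficients it sees and then claims the largest ones that are still unclaimed. The estimates from channel $A$ have variance proportional to $\nm{L_A(f^*-g)}_{L^2}^2$, where $g$ is the current approximation. These quantities \emph{sum} over $A$ to the current squared error. Hence the total variance depends on the largest amount claimed by one channel, and not on the total number of claimed indices.

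By the \emph{median} of $Z_1,\dots,Z_B\in\V$ we mean the first $Z_j$ that minimizes the radius of the smallest closed ball centred at $Z_j$ containing more than half of these points. A pair $(\nu,A)$ is \emph{admissible} if $\nu\in\Lambda$, $A\in\cA(\nu)$ and $w_{\nu,A}\le t$.

\begin{algo}\label{alg}
Set $R=\lceil6\log(1/\delta)\rceil$, $B=\lceil8\log(RN/\delta)\rceil$ and $M=\lfloor m/(RB)\rfloor$. Start with $g=0$ and $T=\emptyset$. Repeat the following steps $R$ times and return $\hat f=g$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Take $B$ disjoint blocks of $M$ unused samples. For each admissible $(\nu,A)$, let $X_{\nu,A}$ be the median over the blocks of
\[
g_\nu+\frac1{M\sqrt{\lambda_{\nu,A}}}\sum_{\Theta\in\text{block}}L_A(f^*-g)(\Theta)\,\Psi_{\nu,A}(\Theta).
\]
\item Visit the channels $A\in\cA(\Lambda)$ one at a time. List the $\nu\notin T$ with $(\nu,A)$ admissible in decreasing order of $\omega_\nu\nm{X_{\nu,A}}^2/w_{\nu,A}$. Take the shortest initial segment with $\sum w_{\nu,A}\ge t$, or the whole list if there is none. Add its elements to $T$ and set $\pi(\nu)=A$ for each of them.
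\item Set $g=\sum_{\nu\in T}X_{\nu,\pi(\nu)}\Psi_\nu$.
\end{enumerate}
\end{algo}

The number of arithmetic operations in $\V$ is polynomial in $m$ and $N$.

\begin{lemma}[One round]\label{l:round}
Let $M\ge1584\,tR$ and let $E_i$ be the value of $\nm{f^*-g}_\X^2$ after round $i$. Conditionally on the earlier rounds, with probability at least $1-\delta/R$,
\[
E_i\le\tfrac13\nm{f^*-f^*_S}_\X^2+\tfrac56E_{i-1}\qquad\text{for all }S\subseteq\Lambda\text{ with }\Delta_w(S)\le t .
\]
\end{lemma}

\subsection{Approximation on sets of small load}

A large set of indices of low order must involve many channels. This is the source of the gain.

\begin{lemma}[Sparse sets have small load]\label{l:shadow}
Let $q\ge1$, let $S$ be a finite set of indices of order exactly $k$ and degree at most $\ell$, and let $W=\sum_{\nu\in S}v_\nu^4$. If $k\le q$, then $\Delta_w(S)\le(\ell+1)^{5q}$. If $k>q$, then $\Delta_w(S)\le(\ell+1)^{6q}W^{1-q/k}$.
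\end{lemma}

This gain fades as $k$ grows. On the other hand, the part of a holomorphic function of order $k$ is factorially small.

\begin{lemma}[Summability by order]\label{l:sum}
For $0<p<1$ and $a\ge0$ there is a $C=C(p,a)$ such that, for all $f\in\cH(p)$ and $k\ge1$,
\[
\sum_{\nm\nu_0=k}2^{p|\nu|/2}v_\nu^a\nm{f_\nu}^p\le C^kk^{-(1-p)k}.
\]
\end{lemma}

The two effects combine in the function
\[
\varphi_k(x)=k^{-(1/p-1)k}\,x^{-rk/(k-q)},\qquad k>q .
\]

\begin{lemma}[Approximation]\label{l:approx}
Let $q,\ell\in\N$, $x\ge1$, $k\in\N\cup\{\infty\}$ and $f\in\cH_k(p)$. There is a finite set $S$ of indices of degree at most $\ell$ such that, with $C=C(p,q)$,
\[
\Delta_w(S)\le(\ell+1)^{6q+1}x,\qquad\nm{f-f_S}_\X\le\sum_{q<j\le k}C^j\varphi_j(x)+C2^{-\ell/2}.
\]
\end{lemma}

\subsection{Finding the important variables}

Algorithm~\ref{alg} needs a finite set $\Lambda$. We build it from the variables whose partial derivatives are not tiny on a pilot sample. The next lemma shows that an important variable is unlikely to be missed.

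\begin{lemma}[Anticoncentration]\label{l:screen}
For $0<p<1$ and $0<\gamma<1$ there is a $c=c(p,\gamma)>0$ such that, for all $f\in\cH(p)$ and $j\in\N$, the function $g=L_{\{j\}}f$ satisfies
\[
\P_{\Theta\sim\rho}\big(\nm{g(\Theta)}\ge\tfrac12\nm g_{L^2}\big)\ge c\,\nm g_{L^2}^{4\gamma}.
\]
\end{lemma}

\subsection{Lower bounds and the critical order}

The functions $\varphi_k$ also bound the error from below.

\begin{lemma}\label{l:lower}
For $0<p<1$ and $q\ge0$ there is a $c=c(p,q)>0$ such that $\bar e_{m,q}(p,k)\ge c^k\varphi_k(m)$ for all $m\ge1$ and all integers $k>q$.
\end{lemma}

It remains to find the worst $k$. It is of size $\sqrt{\log m/\log\log m}$, so factors $c^k$ and $C^k$ do not affect the leading constant.

\begin{lemma}\label{l:asym}
For $q\ge1$ and every fixed $C>0$, as $x\to\infty$,
\[
\sup_{k>q}C^k\varphi_k(x)=x^{-r}\exp\Big(-(c_{p,q}+o(1))\sqrt{\log x\,\log\log x}\Big).
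\]
\end{lemma}

\section{Conclusions, limitations and future work}

With derivative data, the cost of an index set is its load. This principle gives sample complexities that are sublinear in the sparsity, and it gives the optimal rates for holomorphic functions. Several questions remain.

First, Theorem~\ref{t:load} is sharp up to logarithms only for bounded degree. For high degrees, $\Delta_w$ can be much larger than $\Delta$, and a change of sampling measure as in \cite{CS4ML} may narrow the gap. We have not optimized the logarithmic factors.

Second, our guarantees hold for each fixed target. Proposition~\ref{p:need} shows that this is unavoidable for unknown anisotropy. We have not determined the best deterministic rate when $b$ is known.

Third, Theorem~\ref{t:holo} counts exact samples and ignores their cost. Its algorithm inspects the whole gradient, and its candidate set has quasi-polynomial size. The rate \eqref{eq:rate} is asymptotic, and we have not tested the method numerically.

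\appendix

\section{Further literature and discussion}\label{s:lit}

\subsection{Regression with derivative data and holomorphic classes}

The works \cite{PHD,GNZ} study how gradients affect the coherence and null space of the matrix used in $\ell^1$-minimization. The guarantee in \cite{AS} needs a number of samples proportional to the weighted cardinality $\sum_{\nu\in S}u_\nu^2$, up to logarithms. This is $\Delta_w(S)$ for $q=0$. The frameworks \cite{CS4ML,ACD} cover gradients as vector-valued measurements, but bound each measurement through its full norm, which leads to the obstruction in Section~\ref{ss:sym}.

For holomorphic classes, deterministic lower bounds and near-matching upper bounds for function values appear in \cite{ADM,ADM2}. Minimax rates for noisy function values are studied in \cite{HWZ}. We know of no published version of Theorem~\ref{t:load} or Theorem~\ref{t:holo}.

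\subsection{Exact interpolation and sparse Hessians}

The closest precedents for the load concern exact recovery. The Alexander--Hirschowitz theorem \cite{AH} confirms the count $n/(d+1)$ for generic Hermite interpolation in total degree spaces, apart from a known list of exceptions. It gives no error bound for targets outside the space. For quadratics with a known sparsity pattern, substitution methods \cite{PT,CM} exploit the fact that a Hessian entry can be read from either of two partial derivatives. Unknown graphs of small degeneracy can be rebuilt from short sketches of their vertex neighbourhoods \cite{Becker}. Formula \eqref{eq:hall} is a version of Hakimi's orientation theorem \cite{Hak}. Theorem~\ref{t:load} shows that such counting persists for higher degrees, unknown index sets and arbitrary targets in $\X$.

\subsection{Origin of the tools}

Re-estimating the residual from fresh samples goes back to \cite{WW,Kri}. Greedy recovery over structured supports is the theme of \cite{BCDH}. The median is that of Nemirovsky and Yudin, in the form given in \cite{HS}. The Gaussian argument for randomized lower bounds follows \cite{Hei}. The proof of Lemma~\ref{l:sum} starts from the usual Cauchy estimates \cite{CD}, and the proof of Lemma~\ref{l:screen} adapts that of Bonami's lemma \cite{OD}. Using gradients to select variables is standard practice \cite{Con}.

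\section{Proofs of the theoretical results}\label{s:proofs}

We write $f$ for $f^*$ and fix a unit vector $\ev\in\V$.

\subsection{The upper bound in Theorem~\ref{t:load}}

\begin{proof}[Proof of Lemma~\ref{l:round}]
\emph{Step 1: medians.} Let $Z_1,\dots,Z_B$ be independent with $\E\nm{Z_j-\mu}^2\le\sigma^2$. Call $Z_j$ good if $\nm{Z_j-\mu}\le2\sigma$. Each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-B/8}$. In that case the ball of radius $4\sigma$ about any good point contains more than half of the points, so the same holds for the median. The ball about the median then contains a good point. Hence the median is within $6\sigma$ of $\mu$.

\emph{Step 2: total estimation error.} Let $g$ be the approximation at the start of round $i$ and put $z_A=\nm{L_A(f-g)}_{L^2}^2$, so that $\sum_Az_A=E_{i-1}$. By \eqref{eq:LA}, each block value has mean $f_\nu$ and variance at most $u_\nu^2z_A/(M\lambda_{\nu,A})$. There are at most $N$ admissible pairs, and $Ne^{-B/8}\le\delta/R$. So with probability at least $1-\delta/R$,
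\[
\omega_\nu\nm{X_{\nu,A}-f_\nu}^2\le36\,w_{\nu,A}\,z_A/M\qquad\text{for all admissible }(\nu,A).
\]
Assume that this holds and put $\eta^2=72tR/M\le1/22$. Let $\pi'$ be any assignment of a set $Q$ that uses admissible pairs and gives each channel total weight at most $2tR$. Summing channel by channel,
\begin{equation}\label{eq:noise}
\sum_{\nu\in Q}\omega_\nu\nm{X_{\nu,\pi'(\nu)}-f_\nu}^2\le\frac{72tR}M\sum_Az_A=\eta^2E_{i-1}.
\end{equation}
Let $T_i$ be the set $T$ after round $i$, with $T_0=\emptyset$, and let $a_i=\nm{f-f_{T_i}}_\X^2$. A channel claims weight at most $2t$ per round, so \eqref{eq:noise} applies to $\pi$ on $T_i$. By orthogonality,
\begin{equation}\label{eq:aE}
E_i\le a_i+\eta^2E_{i-1},\qquad a_{i-1}\le E_{i-1}.
\end{equation}

\emph{Step 3: progress.} Let $\pi^*$ be an assignment of $S$ that gives each channel weight at most $t$. All its pairs are admissible. Let $T_A$ be the set claimed by $A$ in round $i$, and let $S_A=\{\nu\in S\setminus T_i:\pi^*(\nu)=A\}$. Every element of $S_A$ was on the list of $A$ and was not taken. If $S_A\ne\emptyset$, then $T_A$ has weight at least $t$, which is at least the weight of $S_A$. Moreover, all of $T_A$ precedes all of $S_A$ on the list. Hence, whether or not $S_A$ is empty,
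\[
\sum_{\nu\in S_A}\omega_\nu\nm{X_{\nu,A}}^2\le\sum_{\nu\in T_A}\omega_\nu\nm{X_{\nu,A}}^2 .
\]
Sum over $A$, take square roots, and use \eqref{eq:noise} and the triangle inequality on both sides. This gives
\[
\nm{f_{S\setminus T_i}}_\X\le\nm{f_{T_i\setminus T_{i-1}}}_\X+2\eta\sqrt{E_{i-1}}=\sqrt{a_{i-1}-a_i}+2\eta\sqrt{E_{i-1}} .
\]
With $E^*=\nm{f-f_S}_\X^2$, we obtain
\[
a_i\le E^*+\nm{f_{S\setminus T_i}}_\X^2\le E^*+2(a_{i-1}-a_i)+8\eta^2E_{i-1}.
\]
Solving for $a_i$ and using \eqref{eq:aE} gives $E_i\le\frac13E^*+(\frac23+\frac{11}3\eta^2)E_{i-1}\le\frac13E^*+\frac56E_{i-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:load}(i)]
We have $R\lesssim\log(1/\delta)$ and $B\lesssim\log(N/\delta)$. Thus \eqref{eq:m} gives $M\ge1584\,tR$ if $C_0$ is large enough. With probability at least $1-\delta$, Lemma~\ref{l:round} applies in all rounds. Then $E_R\le2\nm{f-f_S}_\X^2+(5/6)^R\nm f_\X^2$ for every $S$ allowed in \eqref{eq:oracle}, and $(5/6)^R\le e^{-R/6}\le\delta$.
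\end{proof}

\begin{remark}[Noisy data]
Suppose we observe $L_Af(\Theta)+\zeta_A$, independently for each sample, where $\E(\zeta_A\mid\Theta)=0$ and $\sum_A\E\nm{\zeta_A}^2\le\sigma^2$. Then $z_A$ increases by $\E\nm{\zeta_A}^2$, and the right side of \eqref{eq:noise} becomes $\eta^2(E_{i-1}+\sigma^2)$. So \eqref{eq:oracle} holds with the additional term $22\eta^2\sigma^2\lesssim\sigma^2t\log^2(1/\delta)\log(N/\delta)/m$.
\end{remark}

\begin{remark}[Gaussian measure]\label{r:gauss}
For Hermite polynomials and unweighted derivatives, \eqref{eq:LA} holds with $\lambda_n=n$ and $\chi_n=\psi_{n-1}$, except that $\Psi_{\nu,A}$ is unbounded. Suppose that the indices in $\Lambda$ have degree at most $\ell$. Put $P=\log m\ge2$ and $u=eP^{\ell/2}$, and in step 1 of the algorithm replace $\Psi=\Psi_{\nu,A}$ by $\Psi\mathbf 1_{|\Psi|\le u}$. Gaussian hypercontractivity \cite{OD} states that $\nm\Psi_{L^P}\le(P-1)^{\ell/2}$. Therefore $\E(\Psi^2\mathbf 1_{|\Psi|>u})\le u^2e^{-P}\le u^2/M$. By Cauchy--Schwarz, each block value has squared bias plus variance at most $2u^2z_A/(M\lambda_{\nu,A})$. Hence Theorem~\ref{t:load}(i) holds with $u_\nu^2$ replaced by $2e^2\log^\ell m$. The proof of part (ii) is unchanged.
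\end{remark}

\subsection{The lower bounds}

\begin{lemma}\label{l:cube}
Let $y$ be uniform on $[-1,1]^n$. Suppose that a randomized procedure evaluates at most $n/2$ adaptively chosen real linear functionals of $y$ and returns $\hat y\in\R^n$. Then $\P(\nm{y-\hat y}_2\le\sqrt n/50)\le1/2$.
\end{lemma}

\begin{proof}
Fix the seed and put $\epsilon=1/50$. We may assume that there are exactly $\lfloor n/2\rfloor$ functionals and that they are orthonormal. First run the procedure on a standard Gaussian vector. By rotational invariance and induction on the steps, given the answers, its projection $G$ onto the common kernel of the functionals is standard Gaussian in dimension $n'\ge n/2$. For every vector $a$ in this kernel,
\[
\E\exp\big(-\nm{G-a}_2^2/(2\epsilon^2)\big)\le(1+\epsilon^{-2})^{-n'/2}\le\epsilon^{n/2}.
\]
By Markov's inequality, the set of inputs with $\nm{y-\hat y}_2\le\epsilon\sqrt n$ has Gaussian measure at most $(e\epsilon)^{n/2}$. The uniform density on the cube is at most $(\pi e/2)^{n/2}$ times the Gaussian density. Finally, $(\pi e^2\epsilon/2)^{n/2}\le4^{-n/2}\le1/2$.
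\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:load}(ii)]
Since $2^{q+1}m\le\Delta(S)-1$, \eqref{eq:hall} gives a set $T\subseteq S$ with $n=|T|>2^{q+1}m|\cA(T)|$. Let $f=\sum_{\nu\in T}y_\nu\omega_\nu^{-1/2}\Psi_\nu\,\ev$ with $y$ uniform on $[-1,1]^T$. Then $\nm f_\X\le\sqrt n$. The derivative $\partial^\alpha f$, $|\alpha|\le q$, vanishes unless $\supp\alpha\in\cA(T)$. There are $\binom q{|A|}\le2^q$ such $\alpha$ with a given support $A$. So $m$ samples amount to at most $n/2$ linear functionals of $y$. With $\hat y_\nu=\sqrt{\omega_\nu}\,\mathrm{Re}\langle\hat f_\nu,\ev\rangle$ we have $\nm{f-\hat f}_\X\ge\nm{y-\hat y}_2$. Lemma~\ref{l:cube} and Fubini's theorem give the result.
\end{proof}

Points of $\mathcal E_\xi$ have modulus at most $(\xi+\xi^{-1})/2$, and $\nm b_1\le\nm b_p$. Therefore
\begin{equation}\label{eq:region}
\sum_jb_j|z_j|\le2\qquad\text{for }z\in\cR(b)\text{ and }\nm b_p\le1 .
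\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:lower}]
Let $x=\lceil(2^{kq+1}m)^{1/(k-q)}\rceil$, $d=kx$ and $n=\binom dk\ge x^k$. Since $(kq+1)/(k-q)\le q^2+q+1$, we have $x\le C_qm^{1/(k-q)}$. A function of $d$ variables has $\binom{d+q}q\le(d+1)^q\le2^{kq}x^q$ derivatives of order at most $q$. Hence
\begin{equation}\label{eq:count}
m\binom{d+q}q\le\frac n2 .
\end{equation}
Using $k!\ge(k/e)^k$, we also have, for some $c_1=c_1(p,q)>0$,
\begin{equation}\label{eq:size}
k!\,d^{-k/p}\sqrt n\ge e^{-k}k^{-(1/p-1)k}x^{-rk}\ge c_1^k\varphi_k(m).
\end{equation}
Let $b_j=d^{-1/p}$ for $j\le d$ and $b_j=0$ otherwise. Write $\theta_J=\prod_{j\in J}\theta_j$, and for $y\in[-1,1]^n$ put
\[
f(\theta)=k!\,2^{-k}d^{-k/p}\sum_{J\subseteq\{1,\dots,d\},\ |J|=k}y_J\,\theta_J\,\ev .
\]
On $\cR(b)$ we have $\nm{f(z)}\le2^{-k}(\sum_jb_j|z_j|)^k\le1$ by \eqref{eq:region}. Thus $f\in\cH_k(b)$. The monomials $\theta_J$ are orthogonal, with norm at least $3^{-k/2}$. By \eqref{eq:count} and Lemma~\ref{l:cube}, for uniform $y$ every algorithm has error at least $k!(2\sqrt3)^{-k}d^{-k/p}\sqrt n/50$ with probability at least $1/2$. Now apply \eqref{eq:size}.
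\end{proof}

\subsection{The load of sparse sets}

\begin{proof}[Proof of Lemma~\ref{l:shadow}]
Give $\nu$ the weight $v_\nu^4$, which bounds every $w_{\nu,A}$ by \eqref{eq:v}. The indices of $S$ with a given support have total weight at most $\ell^k(\ell+1)^{4k}\le(\ell+1)^{5k}$. If $k\le q$, the assignment $\pi(\nu)=\supp\nu$ proves the claim.

Let $q<k\le\ell$, and let $T\subseteq S$ be nonempty with weight $W_T$. Its indices have $n\ge W_T(\ell+1)^{-5k}$ distinct supports. Let $n'$ be the number of $q$-element subsets of these supports. We claim that $n'\ge n^{q/k}$. Shearer's inequality \cite{CGFS} states that if sets $I_1,\dots,I_k$ cover each coordinate of a discrete random vector $Y$ at least $q$ times, then the entropies satisfy $qH(Y)\le\sum_iH(Y_{I_i})$. Let $Y$ be a uniformly random support, written as an increasing $k$-tuple, and let the $I_i$ be the cyclic intervals of length $q$. Each $Y_{I_i}$ takes at most $n'$ values, so $q\log n\le k\log n'$.

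Each index of $T$ is seen by $\binom kq\le\ell^q$ of these $n'$ channels. By averaging, one of them, say $A$, sees total weight at most
\[
\ell^qW_T/n'\le(\ell+1)^{6q}W_T^{1-q/k}\le(\ell+1)^{6q}W^{1-q/k}.
\]
Starting from $T=S$, assign to $A$ all the indices of $T$ that it sees, delete them, and repeat. No channel is chosen twice, which proves the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sparse}]
Split a set $S\subseteq\Lambda$ with $|S|\le s$ by order. Each part has $W\le16^\ell s$, so Lemma~\ref{l:shadow} gives $\Delta_w(S)\le t:=(\ell+1)^{6q+1}16^\ell s^{1-q/\ell}$. Also $N\le2^\ell(d+1)^\ell$. Now apply Theorem~\ref{t:load}(i).

For the lower bound, take $\ell$ disjoint groups of $x=\lfloor s^{1/\ell}\rfloor$ variables, and let $S$ index the products of one variable from each group. Then $|S|=x^\ell\le s$ and $|\cA(S)|\le2^\ell x^q$, so $\Delta(S)\ge2^{-\ell}x^{\ell-q}$. Now apply Theorem~\ref{t:load}(ii).
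\end{proof}

\subsection{Holomorphic functions}

\begin{proof}[Proof of Lemma~\ref{l:sum}]
Let $f\in\cH(b)$ with $\nm b_p\le1$, and let $\nu$ have support $J$ of size $k$. Put $\xi_j=2+1/(kb_j)$ for $j\in J$ and $\xi_j=1$ otherwise. (If $b_j=0$ for some $j\in J$, let $\xi_j\to\infty$.) This choice is allowed in the definition of $\cR(b)$, since
\[
\sum_jb_j\Big(\frac{\xi_j+\xi_j^{-1}}2-1\Big)\le\frac12\sum_{j\in J}b_j(\xi_j-1)\le\frac{\nm b_1+1}2\le1 .
\]
Fix the variables outside $J$ and expand $f$ in products of the classical Chebyshev polynomials $\cos(\mu_j\arccos\theta_j)$, $j\in J$. By Cauchy's estimate, the coefficients have norm at most $\prod_{j\in J}2\xi_j^{-\mu_j}$. The integral of $\cos(\mu_j\arccos\theta_j)$ against $\psi_{\nu_j}$ vanishes for $\mu_j<\nu_j$ and is at most $1$ in modulus otherwise. Summing over $\mu$ and integrating out the other variables,
\[
\nm{f_\nu}\le\prod_{j\in J}4\xi_j^{-\nu_j}\le\prod_{j\in J}8k\,b_j\,2^{-\nu_j}.
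\]
Since $\sum_{|J|=k}\prod_{j\in J}b_j^p\le1/k!\le(e/k)^k$, the sum in the lemma is at most
\[
(8k)^{pk}\Big(\sum_{n\ge1}(1+n)^a2^{-pn/2}\Big)^k\Big(\frac ek\Big)^k .\qedhere
\]
\end{proof}

Summing over $k$ and using $\nm{f_\nu}\le1$, we obtain for every $a\ge0$
\begin{equation}\label{eq:total}
\sum_\nu v_\nu^a\nm{f_\nu}^2\le\sum_\nu v_\nu^a\nm{f_\nu}\le\sum_\nu2^{p|\nu|/2}v_\nu^a\nm{f_\nu}^p\le C(p,a),\qquad f\in\cH(p).
\end{equation}
In particular, $\cH(p)$ is bounded in $\X$.

\begin{proof}[Proof of Lemma~\ref{l:approx}]
Put $y_\nu=\sqrt{\omega_\nu}\nm{f_\nu}\le v_\nu\nm{f_\nu}$. By \eqref{eq:total},
\[
\sum_{|\nu|>\ell}y_\nu^2\le2^{-\ell}\Big(\sum_\nu2^{p|\nu|/2}y_\nu^p\Big)^{2/p}\le C2^{-\ell}.
\]
For $0\le j\le\min\{k,\ell\}$, let $\cF_j$ be the set of indices of order $j$ and degree at most $\ell$.

If $j\le q$, choose a finite $S_j\subseteq\cF_j$ with $\sum_{\cF_j\setminus S_j}y_\nu^2\le2^{-\ell}$. Lemma~\ref{l:shadow} gives $\Delta_w(S_j)\le(\ell+1)^{5q}$.

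If $j>q$, Lemma~\ref{l:sum} gives $\sum_{\cF_j}v_\nu^4y_\nu^p\le\Gamma_j:=C^jj^{-(1-p)j}$. Let $W=x^{j/(j-q)}$, $\tau=(\Gamma_j/W)^{1/p}$ and $S_j=\{\nu\in\cF_j:y_\nu\ge\tau\}$. Then $\sum_{S_j}v_\nu^4\le W$, so $S_j$ is finite and Lemma~\ref{l:shadow} gives $\Delta_w(S_j)\le(\ell+1)^{6q}x$. Moreover,
\[
\Big(\sum_{\cF_j\setminus S_j}y_\nu^2\Big)^{1/2}\le(\tau^{2-p}\Gamma_j)^{1/2}=\Gamma_j^{1/p}W^{-r}=C^{j/p}\varphi_j(x).
\]
The union $S$ of these at most $\ell+1$ sets has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:screen}]
Consider a finite univariate sum $h=\sum_{n\ge0}a_n\psi_n$ with $a_n\in\V$. The function $h-a_0$ has mean zero and is bounded by $\sigma=\sum_{n\ge1}\sqrt{2n+1}\nm{a_n}$. Expanding the fourth power,
\[
\nm h_{L^4}^4\le\nm{a_0}^4+6\nm{a_0}^2\sigma^2+4\nm{a_0}\sigma^3+\sigma^4\le(\nm{a_0}^2+4\sigma^2)^2 .
\]
By Cauchy--Schwarz, $4\sigma^2\le8\sum_{n\ge1}(1+n)^3\nm{a_n}^2\le\sum_{n\ge1}(1+n)^6\nm{a_n}^2$. Hence
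\[
\nm h_{L^4}^2\le\sum_n(1+n)^6\nm{a_n}^2 .
\]
The same inequality holds for $h=\sum_{n\ge1}a_n\chi_n$, which is bounded by $\sigma$. If the $a_n$ depend on further variables, Minkowski's inequality in those variables gives $\nm h_{L^4}^2\le\sum_n(1+n)^6\nm{a_n}_{L^4}^2$.

We apply this, one variable at a time, to finite partial sums of $g=\sum_{\nu_j\ge1}\sqrt{\lambda_{\nu_j}}f_\nu\Psi_{\nu,\{j\}}$, and pass to the limit by Fatou's lemma. H\"older's inequality and \eqref{eq:total} then give
\[
\nm g_{L^4}^2\le\sum_\nu v_\nu^6\lambda_{\nu_j}\nm{f_\nu}^2\le\nm g_{L^2}^{2-2\gamma}\Big(\sum_\nu v_\nu^{6/\gamma+2}\nm{f_\nu}^2\Big)^\gamma\le C\nm g_{L^2}^{2-2\gamma}.
\]
If $g\ne0$, the Paley--Zygmund inequality bounds the probability in question from below by $\frac9{16}\nm g_{L^2}^4/\nm g_{L^4}^4\ge c\nm g_{L^2}^{4\gamma}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:asym}]
Put $y=\log x$ and $a=1/p-1$, so that $c_{p,q}=\sqrt{2arq}$. We have $C^k\varphi_k(x)=x^{-r}e^{-\phi(k)}$, where
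\[
\phi(k)=k(a\log k-\log C)+\frac{rqy}{k-q}.
\]
The first term is bounded below uniformly in $k$. For $k\le\sqrt y/\log y$, the second term is at least $rq\sqrt y\log y$, which is of larger order than $\sqrt{y\log y}$. For $k>\sqrt y/\log y$, we have $a\log k-\log C\ge(a/2-o(1))\log y$ uniformly in $k$. The inequality of arithmetic and geometric means then gives $\phi(k)\ge(1-o(1))\sqrt{2arq\,y\log y}$. The choice $k=\lceil\sqrt{2rqy/(a\log y)}\rceil$ attains this value asymptotically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:holo}]
The lower bound in (ii) is Lemma~\ref{l:lower}. Since $\bar e_{m,q}(p,\infty)\ge\bar e_{m,q}(p,k)$ for all $k$, the lower bound in (i) follows from Lemmas~\ref{l:lower} and \ref{l:asym}.

\emph{The algorithm.} Put $\ell=\lceil\log^2m\rceil$, $\delta=e^{-\ell}$ and $t=m/\ell^5$. Let $J$ be the set of all $j$ such that $\nm{L_{\{j\}}f(\Theta)}\ge e^{-\ell}$ at one or more of the first $\lfloor m/2\rfloor$ sample points. If $|J|>e^{2\ell}$, return $0$. Otherwise, run Algorithm~\ref{alg} on the remaining samples with
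\[
\Lambda=\{\nu:\supp\nu\subseteq J,\ |\nu|\le\ell\},
\]
and return the projection of its output onto the unit ball of $L^2$. Here $N\le2^\ell(e^{2\ell}+1)^\ell$, so the right side of \eqref{eq:m} is $O(t\ell^4)$. Hence Theorem~\ref{t:load}(i) applies, conditionally on $J$, once $m$ exceeds a universal constant. For smaller $m$, return $0$.

\emph{The selected variables.} Fix $K\ge1$ and $f\in\cH_k(p)$, and let $m$ be large in terms of $p$, $q$ and $K$. By \eqref{eq:LA}, \eqref{eq:v} and \eqref{eq:total},
\[
\sum_j\nm{L_{\{j\}}f}_{L^\infty}\le\sum_\nu u_\nu\omega_\nu\nm{f_\nu}\le C .
\]
So almost surely $|J|\le Ce^\ell\le e^{2\ell}$. Let $J^*=\{j:\nm{L_{\{j\}}f}_{L^2}\ge m^{-2K}\}$. The same bound gives $|J^*|\le Cm^{2K}$. Apply Lemma~\ref{l:screen} with $\gamma=1/(16K)$, noting that $m^{-2K}/2\ge e^{-\ell}$. Each pilot point places a given $j\in J^*$ in $J$ with probability at least $cm^{-1/2}$. Therefore
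\[
\P(J^*\not\subseteq J)\le Cm^{2K}\exp\big(-cm^{-1/2}\lfloor m/2\rfloor\big)\le m^{-2K}.
\]

\emph{The error.} Take $S$ from Lemma~\ref{l:approx} with $x=m/(\ell+1)^{6q+6}\ge1$. Then $\Delta_w(S\cap\Lambda)\le t$. Suppose that $J^*\subseteq J$. Every $\nu\in S\setminus\Lambda$ has a variable $j\notin J^*$ in its support, so $\nm{f_\nu}\le\nm{L_{\{j\}}f}_{L^2}<m^{-2K}$. By \eqref{eq:total},
\[
\nm{f_{S\setminus\Lambda}}_\X^2\le m^{-2K}\sum_\nu\omega_\nu\nm{f_\nu}\le Cm^{-2K}.
\]
We now use \eqref{eq:oracle} with the set $S\cap\Lambda$. Since $\nm f_{L^2}\le1$, the final projection does not increase the $L^2$-error, and the error never exceeds $2$. The exceptional events have probability at most $\delta+m^{-2K}$, and both $\delta$ and $2^{-\ell}$ are at most $m^{-2K}$. We conclude that, with $C=C(p,q)$,
\begin{equation}\label{eq:final}
\big(\E\nm{f-\hat f}_{L^2}^2\big)^{1/2}\le\sum_{q<j\le k}C^j\varphi_j(x)+Cm^{-K}.
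\end{equation}

If $k\le q$, the sum is empty and $K$ is arbitrary. If $q<k<\infty$, the sum is at most a constant times $x^{-rk/(k-q)}$, and we take $K=r(q+1)+1$. If $k=\infty$, the sum is at most $\sup_{j>q}(2C)^j\varphi_j(x)$. We then take $K=r+1$ and apply Lemma~\ref{l:asym}, noting that $\log x=\log m-O(\log\log m)$. The algorithm does not depend on $p$, $b$, $k$ or $K$, which gives (iii).
\end{proof}

\subsection{Proofs of Propositions~\ref{p:need} and \ref{p:pde}}

\begin{proof}[Proof of Proposition~\ref{p:need}]
For a real sequence $x$ write $h_x(\theta)=\sum_jx_j\theta_j$. If $\nm x_p\le1/2$, then \eqref{eq:region} with $b=2|x|$ shows that $|h_x|\le1$ on $\cR(b)$. Thus $h_x^n\,\ev\in\cH_n(p)$ for all $n\ge1$. Put $\beta=3^{-1/p}/2$. A sum of three sequences of $\ell^p$-quasinorm at most $\beta$ has quasinorm at most $1/2$. Let $e_j$ denote the $j$th unit sequence.

(b) Run the algorithm on the zero function, and let $a_j\in[-1,1]^m$ list the $j$th coordinates of its sample points. Choose a finite set $I$ such that the $a_l$, $l\in I$, span all the $a_j$. By compactness, there are distinct $i,j\notin I$ with $a_i-a_j$ arbitrarily small. Hence we can arrange that $a_i-a_j=\sum_{l\in I}y_la_l$ with $\nm y_p\le1$. For $x=\beta(e_i-e_j-y)$, the function $h_x$ vanishes at all the sample points. The functions $\pm h_x^{q+1}\ev\in\cH(p)$ therefore both produce zero data. Their norm is at least $\nm{h_x}_{L^2}^{q+1}\ge(\beta/\sqrt3)^{q+1}$, so the error is at least this large for one of them.

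(a) Let $G$ have independent centred Gaussian entries. Choose their variances positive, but so small that $G\in\ell^p$ almost surely and $\P(\nm G_p\le\beta)\ge3/4$. Let $P_0$ and $P_j$ be the laws of the seed and the observed values when the target is $h_G\,\ev$ and $h_{G+\beta e_j}\ev$, respectively. These targets are linear, so we may assume that the sample points are linearly independent.

Condition on the history, meaning the seed and the first $i-1$ values. Under each law, the $i$th value is then Gaussian, with a common variance $\sigma_i^2>0$. Its means under $P_j$ and $P_0$ differ by the $j$th coordinate of a linear combination of the first $i$ points, and this combination does not depend on $j$. So they differ by at most $Z_i\sigma_i$, where $Z_i<\infty$ depends on the history only.

We claim that $\sup_jP_j(F)\to0$ as $P_0(F)\to0$. We use induction on the number $i$ of values on which the event $F$ depends, the case $i=0$ being trivial. Put $\phi=P_0(F\mid\text{history})$. By Cauchy--Schwarz, $P_j(F\mid\text{history})\le e^{Z_i^2/2}\sqrt\phi$. Hence, for all $K,\epsilon>0$,
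\[
P_j(F)\le P_j(Z_i>K)+P_j(\phi>\epsilon)+e^{K^2/2}\sqrt\epsilon .
\]
By the induction hypothesis, the first term is small uniformly in $j$ when $K$ is large. Next choose $\epsilon$ to make the third term small. Since $P_0(\phi>\epsilon)\le P_0(F)/\epsilon$, the induction hypothesis makes the second term uniformly small when $P_0(F)$ is small. This proves the claim.

Let $\hat x_j$ be the real part of the coefficient of $\theta_j\ev$ in $\hat f$. Bessel's inequality gives $\hat x_j\to0$ for every outcome. So $P_0(\hat x_j\ge\beta/2)\to0$, and by the claim $P_j(\hat x_j\ge\beta/2)\to0$. Also $G_j\to0$ almost surely. Thus, for large $j$, with probability at least $1/2$ the target $h_{G+\beta e_j}\ev$ lies in $\cH_1(p)$ and $\hat x_j$ misses its $j$th coefficient by at least $\beta/4$. Therefore $e_{m,0}(p,1)\ge\beta/(4\sqrt6)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pde}]
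The solution has $U'=1/a$. With $b$ as in the proof of Lemma~\ref{l:lower}, \eqref{eq:region} gives $|a|\ge1$ on $\cR(b)$, so $U\in\cH(b)$. Given $k>q$, choose $d$ and $n$ as in that proof and put $\beta=d^{-1/p}$. From $1/a=\int_0^\infty e^{-\tau a}\,\mathrm d\tau$ we obtain the Walsh expansion $1/a=\sum_{J\subseteq\{1,\dots,d\}}h_J(\theta)\varepsilon_J$, where $\varepsilon_J=\prod_{j\in J}\varepsilon_j$ and
\[
h_J(\theta)=(-1)^{|J|}\int_0^\infty e^{-3\tau}\prod_{j\in J}\sinh(\tau\beta\theta_j)\prod_{j\le d,\ j\notin J}\cosh(\tau\beta\theta_j)\,\mathrm d\tau .
\]
The $h_J$ are orthogonal in $L^2_\rho$, because they have different parities. For $|J|=k$ we have $|h_J(\theta)|\ge k!\,3^{-k-1}\beta^k|\theta_J|$.

Identify $\V$ with $L^2(0,1)$ by differentiation, and let $\Pi$ be the orthogonal projection onto the span of the data. Its rank is at most $n/2$ by \eqref{eq:count}. The $\varepsilon_J$ are orthonormal, so $\sum_{|J|=k}\nm{(I-\Pi)\varepsilon_J}^2\ge n/2$. Therefore
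\[
\nm{(I-\Pi)U}_{L^2}^2=\sum_J\nm{h_J}_{L^2}^2\nm{(I-\Pi)\varepsilon_J}^2\ge\frac n2\big(k!\,3^{-k-1}d^{-k/p}\big)^23^{-k}.
\]
By \eqref{eq:size}, the error is at least $c^k\varphi_k(m)$ for some $c=c(p,q)>0$. Choosing the best $k$ and applying Lemma~\ref{l:asym} completes the proof.
\end{proof}

\end{document}
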